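# A Short Proof of the Unified Fuse-EIV Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fuse-EIV estimator of Zhao, Liu and Wang (2026), which corrects measurement error in a target study using replicates from another population. Their main theorem splits the estimation error into a regularization bias, two centered sample averages, and a second-order remainder. We give a short, self-contained proof of this expansion under explicitly stated conditions. The orthogonal correction acts, on average, as one Newton step for a reciprocal square root, so its error factors exactly as a square. A submultiplicative seminorm carries this scalar identity to diffuse, atomic and mixed spectra at once. The proof uses no Gâteaux derivative or Taylor remainder. It also gives an explicit amplification factor, whose order is attained in an example.

## 1. Introduction

### 1.1 Background and Motivation

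A single noisy measurement of an exposure does not generally reveal the distribution of the noise. Zhao et al. (2026) learn this distribution, conditionally on covariates, from an external study with replicates. Their Fuse-EIV estimator deconvolves the target data and adds a cross-fitted correction computed from the source data.

Their Theorem 1 states that nuisance estimation at rate $r_n$ contributes only
$$O_p\{\Gamma_\Psi(\lambda)(r_n^2+n^{-1/2}r_n)\},$$
where $\Gamma_\Psi(\lambda)$ measures amplification by deconvolution. Three features complicate this bound. The estimator is nonlinear in a fitted characteristic function. That function approaches zero at high frequencies. Finally, polynomial targets require frequency derivatives of the whole expression. Our aim is to handle all three with one calculation.

### 1.2 Related Literature

The model, the estimator and the expansion are due to Zhao et al. (2026), who derive their correction from a Gâteaux derivative. Deconvolution kernels go back to Stefanski and Carroll (1990). Delaigle et al. (2008) use replicate differences to estimate a symmetric error characteristic function.

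The probabilistic outline of our proof is standard. One separates a population drift from centered averages and controls the latter by conditioning on the training data (Chernozhukov et al., 2018; Kennedy et al., 2020; Kennedy, 2022). The closest two-sample argument is that of Chernozhukov et al. (2023), who also split only the source sample.

These general results leave the main work undone here. Chernozhukov et al. (2023) treat functionals that are linear in the regression. Chernozhukov et al. (2018) allow nonlinearity, but assume bounds on score increments and second pathwise derivatives, which would have to be established with their dependence on $\lambda$.

Our tools are also classical. They are the error formula for Newton's reciprocal-square-root iteration, the usual Banach-algebra norm on $C^k$, and the $L_2$–$L_1$ splitting familiar from the weak law of large numbers. We verify everything we use from them.

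### 1.3 Our Approach and Contributions

We make three simplifications. First, we replace differentiation in the nuisance functions by factorization. If $\widehat y$ estimates $\varphi^{-1/2}$, the correction replaces it on average by the Newton iterate $\widehat y(3-\varphi\widehat y^2)/2$. One scalar identity then gives both orthogonality and the exact remainder.

Second, we measure multipliers in a submultiplicative seminorm. Each bound reduces to counting the degree of a polynomial, and derivative atoms need no separate remainder analysis.

Third, we bound products of nuisance errors in $L_1$. The fitted density ratio and the fitted target characteristic function then need neither uniform bounds nor fourth moments.

**Scope.** Zhao et al. (2026) place their proof, the formal statements of Assumptions A1–A5, and the formula for $\Gamma_\Psi$ in a supplement that was not available to us. Assumptions 2–5 below are our formulations of the conditions named in their main text. We prove every conclusion of their Theorem 1 for the same estimator and spectral class, but cannot certify a clause-by-clause match with the supplement or compare proofs line by line. To limit the dependence on conventions, we allow any denominator floor and any frequency weighting of the nuisance norm. We also prove a finite-sample inequality that assumes no nuisance rate.

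## 2. Problem Setup and Error Identification

The target study $\mathcal T$ has $n_{\mathcal T}$ i.i.d. observations of $(W,Z)$, where $W=X+U$ and $X\perp U\mid Z$. The estimand is $\tau=\mathbb E_{\mathcal T}\{\Psi(X,Z)\}$.

The independent source study $\mathcal S$ has $n\asymp n_{\mathcal T}$ i.i.d. observations of $(W^{(1)},W^{(2)},Z)$. Here $W^{(r)}=X+U^{(r)}$, and the two errors are i.i.d. given $Z$. Put $U^d=W^{(1)}-W^{(2)}$ and
$$\varphi(u,z)=\mathbb E_{\mathcal S}(e^{iuU^d}\mid Z=z),\qquad \phi(u,z)=\mathbb E_{\mathcal T}(e^{iuW}\mid Z=z).$$

**Assumption 1 (Transportability and symmetry).** The conditional error law given $Z$ is the same in both studies. It is symmetric about zero, and its characteristic function has no zeros.

This combines Assumptions 1 and 2 of Zhao et al. (2026). The error characteristic function is positive and its square is $\varphi$. Writing $\varphi_X$ for the target characteristic function of $X$ given $Z$, we have
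$$\phi=\varphi_X\,\varphi^{1/2}.\tag{1}$$

## 3. The Fuse-EIV Estimator in Spectral Form

Let $\Psi$ be a finite-order spectral target. That is, its distributional Fourier transform in $x$ is $\Psi^*(\cdot,z)=\sum_{k=0}^{m_\Psi}D^k\mu_{k,z}$ for locally finite complex measures $\mu_{k,z}$, where $D$ denotes differentiation in frequency.

Let $\varphi_K$ be the bounded kernel multiplier, supported in $[-1,1]$, and let $\lambda=\lambda_n$ be a deterministic bandwidth. Define
$$\mathcal L_z[h]=\frac1{2\pi}\sum_{k=0}^{m_\Psi}(-1)^k\int_{|u|\le1/\lambda}D^k\{\varphi_K(\lambda u)h(u,z)\}\,\mu_{k,z}(\mathrm du).$$
Let $\omega$ be the target-to-source density ratio of $Z$. With $y=\varphi^{-1/2}$ and $q=\omega\phi$, the two influence terms are
$$g(W,Z)=\mathcal L_Z[y\,e^{iuW}],\qquad \ell(U^d,Z)=\tfrac12\mathcal L_Z[q\,(y-y^3e^{iuU^d})].\tag{2}$$

Divide the source sample into a fixed number $M$ of equal folds. For fold $m$, the three nuisances are fitted as follows:

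- the real-valued $\widehat\varphi$ uses only the other source folds;
- $\widehat\phi$ uses the target sample;
- $\widehat\omega$ uses the target sample and the other source folds.

Inserting these fits into Eq (2) gives $\widehat g_m$ and $\widehat\ell_m$. Write $\widetilde{\mathbb E}_{\mathcal T}$, $\widetilde{\mathbb E}_{\mathcal S}$ and $\widetilde{\mathbb E}_m$ for averages over the target sample, the source sample and fold $m$. The estimator is
$$\widehat\tau=\frac1M\sum_{m=1}^M\big(\widetilde{\mathbb E}_{\mathcal T}\,\widehat g_m+\widetilde{\mathbb E}_m\widehat\ell_m\big).\tag{3}$$
This is the estimator in Section 3.2 of Zhao et al. (2026), after substituting $t=\lambda u$ and carrying out the $x$-integral, which produces $\Psi^*$. Their correction $\Delta$ equals $-\widetilde{\mathbb E}_m\widehat\ell_m$.

Throughout, $\mathbb E_{\mathcal T}$ and $\mathbb E_{\mathcal S}$ integrate over a new observation with the fits held fixed. All functions and measures are measurable in $z$, and statements about $z$ hold almost everywhere under the source law.

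## 4. Theoretical Properties

We state the conditions, give the expansion, and evaluate its amplification factor. Proofs are in Appendices A1 and A2.

### 4.1 Conditions and the Amplification Factor

**Assumption 2 (Overlap and finite leading variances).** The target law of $Z$ has a density $\omega$ with respect to the source law. The variances $\sigma_{\mathcal T}^2=\operatorname{Var}_{\mathcal T}(g)$ and $\sigma_{\mathcal S}^2=\operatorname{Var}_{\mathcal S}(\ell)$ are finite for each $\lambda$.

**Assumption 3 (Target admissibility).**

(a) Each $\mu_{k,z}$ is carried by a set $F_k$, which is finite for $k\ge1$. The functions $\varphi_K(\lambda\cdot)$, $\widehat\phi$ and $\widehat\varphi$ are $k$ times differentiable at the points of $F_k$.

(b) For a constant $C_0\ge1$, both $\mathbb E_{\mathcal T}\{(1+|W|)^{2m_\Psi}\mid Z\}$ and $\mathbb E_{\mathcal S}\{(1+|U^d|)^{2m_\Psi}\mid Z\}$ are at most $C_0$.

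(c) Parseval's formula holds: $\tau=(2\pi)^{-1}\mathbb E_{\mathcal T}\langle\Psi^*(\cdot,Z),\varphi_X(\cdot,Z)\rangle$.

Parts (a) and (b) are vacuous when $m_\Psi=0$. Part (c) is necessary, since with exact nuisance fits the expansion below reduces to it.

The operator involves only the pairs of derivative order and frequency in
$$\mathcal U=\{s=(k,u):0\le k\le m_\Psi,\ u\in F_k,\ |u|\le1/\lambda\}.$$

**Assumption 4 (Denominator stability).** There is a deterministic floor $\kappa=\kappa_n(u,z)\le\varphi(u,z)$, bounded away from zero on $\mathcal U$ for each fixed $n$ and $z$. For each fold, the event
$$\mathcal E_m=\big\{\widehat\varphi\ge\kappa\ \text{ and }\ |D^j\widehat\varphi|\le C_0\ \ (1\le j\le k),\ \text{ for all }(k,u)\in\mathcal U\text{ and }z\big\}$$
has probability tending to one.

Typical floors are $\varphi/2$ and a constant depending on $\lambda$. For $s=(k,u)\in\mathcal U$, suppressing $z$, define
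$$|h|_s=\sum_{j=0}^k\frac{\kappa(u,z)^j}{j!}\,|D^jh(u,z)|.$$
For $k=0$ this is the absolute value of $h$. Let $\pi_z$ be any deterministic family of measures on $\mathcal U$, possibly depending on $n$, and put $\|h\|_\pi^2=\mathbb E_{\mathcal S}\int|h|_s^2\,\pi_Z(\mathrm ds)$.

**Assumption 5 (Target-adapted $L_2$ rates).** For each fold,
$$\{\mathbb E_{\mathcal S}|\widehat\omega-\omega|^2\}^{1/2}+\|(1+\omega)(\widehat\phi-\phi)\|_\pi+\|(1+\omega)(\widehat\varphi-\varphi)\|_\pi=O_p(r_n).$$

The weight $1+\omega$ can be omitted when $\omega$ is bounded. Since $\kappa\le1$, rates for the unscaled derivatives suffice.

To define the amplification factor, set
$$\nu_z(\{k\}\times\mathrm du)=\frac{k!}{2\pi\kappa^{k}}\,|\varphi_K(\lambda\cdot)|_s\,|\mu_{k,z}|(\mathrm du),\qquad A=\kappa^{-3/2}+|\phi|_s\,\kappa^{-5/2},$$
and let $\mathrm d\rho_z=A\,\mathrm d\nu_z$. Then $\Gamma_\Psi(\lambda)$ is the smallest $\Gamma$ such that, for almost every $z$,
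$$\rho_z(\mathcal U)\le\Gamma\qquad\text{and}\qquad\rho_z\le\Gamma\,\pi_z.\tag{4}$$
It is deterministic and does not involve the fits.

### 4.2 Unified Asymptotic Expansion

The bias, the leading stochastic term and the overall scale are those of Zhao et al. (2026):
$$\mathcal B=\frac1{2\pi}\mathbb E_{\mathcal T}\big\langle\Psi^*(\cdot,Z),\{\varphi_K(\lambda\cdot)-1\}\varphi_X(\cdot,Z)\big\rangle,$$
$$\mathcal V=(\widetilde{\mathbb E}_{\mathcal T}-\mathbb E_{\mathcal T})g+\widetilde{\mathbb E}_{\mathcal S}\ell,\qquad a_n=|\mathcal B|+n_{\mathcal T}^{-1/2}\sigma_{\mathcal T}+n^{-1/2}\sigma_{\mathcal S}.$$

**Theorem 1 (Unified Fuse-EIV expansion).** *Under Assumptions 1–5, $\widehat\tau-\tau=\mathcal B+\mathcal V+\mathcal R$, where*
$$\mathcal V=O_p(n_{\mathcal T}^{-1/2}\sigma_{\mathcal T})+O_p(n^{-1/2}\sigma_{\mathcal S}),\qquad \mathcal R=O_p\{\Gamma_\Psi(\lambda)(r_n^2+n^{-1/2}r_n)\}.$$
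*If $\Gamma_\Psi(\lambda)(r_n^2+n^{-1/2}r_n)=o(a_n)$, then $\widehat\tau-\tau=O_p(a_n)$. If also $a_n\to0$, then $\widehat\tau$ is consistent.*

### 4.3 Specialization of the Amplification Factor

Suppose that $|\varphi_K(\lambda\cdot)|_s$ is uniformly bounded on $\mathcal U$, and let $\underline\kappa$ be the infimum of $\kappa$ over $\mathcal U$ and $z$. The following bounds are read directly from Eq (4).

**General targets.** We have $A\lesssim\kappa^{-5/2}$. For the spectral weighting $\pi_z(\{k\}\times\mathrm du)=|\mu_{k,z}|(\mathrm du)$, this gives
$$\Gamma_\Psi(\lambda)\lesssim\underline\kappa^{-5/2-m_\Psi}\max\{1,\sup_z\pi_z(\mathcal U)\}.$$

**Diffuse-spectrum targets.** Take $\kappa=\varphi/2$. Eq (1) gives $|\phi|\le\varphi^{1/2}$, so $A\lesssim\varphi^{-2}$. If the $L_2$ rates in $Z$ hold uniformly in frequency, Assumption 5 holds for every probability measure $\pi$ not depending on $z$. Choosing its density proportional to the integrand below gives
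$$\Gamma_\Psi(\lambda)\lesssim\int_{|u|\le1/\lambda}\sup_z\frac{|\Psi^*(u,z)|}{\varphi(u,z)^2}\,\mathrm du.$$

**Finite atomic-spectrum targets.** Suppose that the coefficients are bounded and $\underline\kappa$ stays away from zero. Counting measure then gives $\Gamma_\Psi(\lambda)=O(1)$, in agreement with Section 4.3 of Zhao et al. (2026).

**Remark 1.** The order of $\Gamma_\Psi(\lambda)$ cannot be improved in general. Appendix A2 gives an example in which $|\mathcal R|$ has exact order $\Gamma_\Psi(\lambda)r_n^2$.

## 5. Discussion

The proof uses the target only through the measure $\nu_z$ that dominates its spectral operator. This is why one argument covers every type of spectrum. The square root enters through two scalar identities, and the probabilistic part needs only first and second moments. We do not revisit the bandwidth choices or the Gaussian and bootstrap limits of Zhao et al. (2026), which require further conditions.

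## Appendix A1. Proof of Theorem 1

Fix a fold $m$, and drop its index from $\widehat g$ and $\widehat\ell$. Constants in $\lesssim$ depend only on $m_\Psi$ and $C_0$. Write $\widehat y=\widehat\varphi^{-1/2}$, $\widehat q=\widehat\omega\widehat\phi$ and $\delta=\widehat\varphi-\varphi$. Collect the nuisance errors in
$$\epsilon=|\widehat\omega-\omega|+(1+\omega)\big(|\widehat\phi-\phi|_s+|\delta|_s\big),\qquad I_p(z)=\int\epsilon^p\,\mathrm d\rho_z\quad(p=1,2).$$
Leibniz's rule and $|D^kh|\le k!\,\kappa^{-k}|h|_s$ give
$$|h_1h_2|_s\le|h_1|_s|h_2|_s,\qquad |\mathcal L_z[h]|\le\int|h|_s\,\mathrm d\nu_z.\tag{A1}$$
Also $|e^{iux}|_s\le(1+|x|)^{m_\Psi}$. By Assumption 3(b), $\phi$, $\varphi$ and their derivatives up to order $m_\Psi$ are bounded by $C_0$.

Conditional expectation given $Z$ commutes with $\mathcal L_Z$ in Eq (2). For $k=0$ this is Fubini's theorem. For $k\ge1$ it is differentiation of a characteristic function at finitely many points.

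### A1.1 Algebraic Bounds

**Lemma A1.** *On $\mathcal E_m$, whenever $\mathbb E_{\mathcal S}(I_1^2+I_2)<\infty$,*

(i) $(1+\omega)|\widehat g-g|\lesssim(1+|W|)^{m_\Psi}I_1$;

(ii) $|\widehat\ell-\ell|\lesssim(1+|U^d|)^{m_\Psi}(I_1+I_2)$;

(iii) $|\mathbb E_{\mathcal T}(\widehat g-g)+\mathbb E_{\mathcal S}(\widehat\ell-\ell)|\lesssim\mathbb E_{\mathcal S}I_2$.

*Proof.* Put $a=\varphi^{1/2}$, $b=\widehat\varphi^{1/2}$ and $v=1/(a+b)$, so that $\delta v=b-a$. Then
$$\widehat y-y=-\delta\,y\widehat yv,\qquad \widehat y-y+\tfrac12\delta\widehat y^3=-\tfrac12\delta^2\,\widehat y^2v^2(2y+\widehat y).\tag{A2}$$
The second identity is the Newton error formula. Both of its sides equal $-(b-a)^2(a+2b)/(2ab^3)$.

The functions $y,\widehat y,v$ lie in $(0,\kappa^{-1/2}]$. At a derivative atom,
$$Dy=-\tfrac12y^3D\varphi,\qquad D\widehat y=-\tfrac12\widehat y^3D\widehat\varphi,\qquad Dv=-\tfrac12v^2(yD\varphi+\widehat yD\widehat\varphi).$$
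By induction, their $j$th derivatives, for $j\le k$, are polynomials of degree at most $2j+1$ in $(y,\widehat y,v)$ with bounded coefficients. Hence
$$|y|_s+|\widehat y|_s+|v|_s\lesssim\kappa^{-1/2}.$$
By Eq (A1), *a monomial of degree $p$ in $(y,\widehat y,v)$ has seminorm $\lesssim\kappa^{-p/2}$.* We combine this rule with
$$(1+\omega)|\delta|_s\le\epsilon,\qquad |q\delta|_s\le|\phi|_s\,\epsilon,\qquad |\widehat q-q|_s\lesssim\epsilon+\epsilon^2.\tag{A3}$$
The last bound follows from $\widehat q-q=(\widehat\omega-\omega)\phi+\omega(\widehat\phi-\phi)+(\widehat\omega-\omega)(\widehat\phi-\phi)$.

(i) Eq (A2) gives $(1+\omega)|\widehat y-y|_s\lesssim\kappa^{-3/2}\epsilon\le A\epsilon$. Apply Eq (A1) to $\widehat g-g=\mathcal L_Z[(\widehat y-y)e^{iuW}]$.

(ii) For $p\in\{1,3\}$, the first identity in Eq (A2) shows that $\widehat y^p-y^p$ is $\delta$ times a polynomial of degree $p+2$. Therefore
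$$|\widehat q\,\widehat y^p-qy^p|_s\le|(\widehat q-q)\widehat y^p|_s+|q(\widehat y^p-y^p)|_s\lesssim A(\epsilon+\epsilon^2).$$
Apply Eq (A1) to $2(\widehat\ell-\ell)=\mathcal L_Z[(\widehat q\,\widehat y-qy)-(\widehat q\,\widehat y^3-qy^3)e^{iuU^d}]$.

(iii) Both expectations exist by (i) and (ii). Condition on $Z$, change measure by $\omega$ in the target term, and use $y-\varphi y^3=0$ and $\widehat y-\varphi\widehat y^3=\delta\widehat y^3$. The sum of the two expectations becomes $\mathbb E_{\mathcal S}\mathcal L_Z[G]$, where, by Eq (A2),
$$G=q(\widehat y-y)+\tfrac12\widehat q\,\delta\widehat y^3=\tfrac12(\widehat q-q)\,\delta\widehat y^3-\tfrac12q\,\delta^2\,\widehat y^2v^2(2y+\widehat y).\tag{A4}$$
The two expressions for $\delta\widehat y^3$ give $|\delta\widehat y^3|_s\lesssim\kappa^{-3/2}\min(\epsilon,1)$. Since $(\epsilon+\epsilon^2)\min(\epsilon,1)\le2\epsilon^2$, we obtain
$$|G|_s\lesssim\kappa^{-3/2}\epsilon^2+|\phi|_s\,\kappa^{-5/2}\epsilon^2=A\epsilon^2.$$
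Eq (A1) finishes the proof. ∎

### A1.2 A Sampling Inequality

**Lemma A2.** *Let $\widetilde{\mathbb E}$ average over $N$ i.i.d. observations. If $|f|\le f_1+f_2$ with nonnegative $f_1\in L_2$ and $f_2\in L_1$, then*
$$\mathbb E|(\widetilde{\mathbb E}-\mathbb E)f|\le N^{-1/2}(\mathbb Ef_1^2)^{1/2}+2\,\mathbb Ef_2.$$

*Proof.* Write $f=\theta f_1+\theta f_2$, where $\theta=f/(f_1+f_2)$ and $0/0=0$, so that $|\theta|\le1$. Bound the first centered average by its standard deviation and the second by the triangle inequality. ∎

### A1.3 Completion of the Proof

*Leading terms.* Eq (1) gives $\mathbb E_{\mathcal T}(g\mid Z)=\mathcal L_Z[y\phi]=\mathcal L_Z[\varphi_X]$. Thus $\mathbb E_{\mathcal T}g=\tau+\mathcal B$ by Assumption 3(c). Also $\mathbb E_{\mathcal S}(\ell\mid Z)=0$. The two averages in $\mathcal V$ are therefore centered, with variances $\sigma_{\mathcal T}^2/n_{\mathcal T}$ and $\sigma_{\mathcal S}^2/n$. Chebyshev's inequality gives the bound on $\mathcal V$.

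*Remainder.* By Eq (3), $\mathcal R=\widehat\tau-\mathbb E_{\mathcal T}g-\mathcal V$ is the average over folds of
$$\mathcal R_m=(\widetilde{\mathbb E}_{\mathcal T}-\mathbb E_{\mathcal T})(\widehat g-g)+(\widetilde{\mathbb E}_m-\mathbb E_{\mathcal S})(\widehat\ell-\ell)+\big\{\mathbb E_{\mathcal T}(\widehat g-g)+\mathbb E_{\mathcal S}(\widehat\ell-\ell)\big\}.\tag{A5}$$

For the first term, condition on the other source folds. This fixes $\mathcal E_m$ and $\widehat g$, which involves neither $\widehat\omega$ nor $\widehat\phi$. Apply Lemma A2 with $f_1=|\widehat g-g|$ and $f_2=0$. Lemma A1(i) bounds the resulting random scale pathwise:
$$\mathbb E_{\mathcal T}|\widehat g-g|^2\lesssim\mathbb E_{\mathcal S}\{\omega(1+\omega)^{-2}I_1^2\}\le\mathbb E_{\mathcal S}I_1^2.$$

For the second term, condition also on the target sample. This fixes all three fits and leaves fold $m$ i.i.d. Apply Lemma A2 with the two summands in Lemma A1(ii). By Assumption 3(b), they satisfy $\mathbb E_{\mathcal S}f_1^2\lesssim\mathbb E_{\mathcal S}I_1^2$ and $\mathbb E_{\mathcal S}f_2\lesssim\mathbb E_{\mathcal S}I_2$.

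The third term is bounded by Lemma A1(iii). Applying the conditional Markov inequality to each of the first two terms gives, for $t\ge1$,
$$\Pr\Big(\mathcal E_m\cap\Big\{|\mathcal R_m|>Ct\big[\mathbb E_{\mathcal S}I_2+n^{-1/2}(\mathbb E_{\mathcal S}I_1^2)^{1/2}\big]\Big\}\Big)\le\frac2t.\tag{A6}$$
Here $C$ depends only on $m_\Psi$, $C_0$, $M$ and a bound on $n/n_{\mathcal T}$. Outcomes with an infinite threshold do not contribute to this probability. No nuisance rate has been used so far.

*Rates.* The Cauchy–Schwarz inequality and the first bound in Eq (4) give $I_1^2\le\Gamma_\Psi(\lambda)I_2$. Using that bound for the error in $\omega$, and the second bound in Eq (4) for the other two errors,
$$\mathbb E_{\mathcal S}I_2\le3\,\Gamma_\Psi(\lambda)\Big\{\mathbb E_{\mathcal S}|\widehat\omega-\omega|^2+\|(1+\omega)(\widehat\phi-\phi)\|_\pi^2+\|(1+\omega)\delta\|_\pi^2\Big\}=O_p\{\Gamma_\Psi(\lambda)r_n^2\}.$$
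Since $\Pr(\mathcal E_m)\to1$ and $M$ is fixed, Eq (A6) gives
$$\mathcal R=O_p\{\Gamma_\Psi(\lambda)(r_n^2+n^{-1/2}r_n)\}.$$
The last two assertions follow by adding the bounds on $\mathcal B$, $\mathcal V$ and $\mathcal R$. ∎

## Appendix A2. Sharpness of the Amplification Factor

This example is not needed for Theorem 1. Let $Z$ be constant, let $m_\Psi=0$, and suppose that $\mu_0$, $\varphi_K$ and $\phi$ are nonnegative. An instance is the density at zero of a centered Gaussian exposure, estimated with a nonnegative multiplier. Then $\mathcal L[h]=\int h\,\mathrm d\nu$.

Take $\kappa=\varphi$ and $\pi=\rho/\rho(\mathcal U)$, so that $\Gamma_\Psi(\lambda)=\rho(\mathcal U)$. Consider the fits
$$\widehat\omega=1,\qquad\widehat\phi=\phi-r_n,\qquad\widehat\varphi=\varphi+r_n,\qquad n^{-1/2}\ll r_n\le\min_{|u|\le1/\lambda}\varphi(u).$$
They satisfy Assumptions 4 and 5, and $y$, $\widehat y$ and $v$ are all comparable to $\varphi^{-1/2}$. Eq (A4) gives
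$$G=-\tfrac12r_n^2\{\widehat y^3+\phi\,\widehat y^2v^2(2y+\widehat y)\}\le-c\,A\,r_n^2$$
for an absolute constant $c>0$. In every fold, the third term of Eq (A5) is therefore at most $-c\,\Gamma_\Psi(\lambda)r_n^2$.

Here $I_1+I_2\lesssim\Gamma_\Psi(\lambda)r_n$. By Lemma A1(i)–(ii) and Chebyshev's inequality, the two centered terms are $O_p\{n^{-1/2}\Gamma_\Psi(\lambda)r_n\}=o_p\{\Gamma_\Psi(\lambda)r_n^2\}$. Hence $|\mathcal R|\ge(c/2)\,\Gamma_\Psi(\lambda)r_n^2$ with probability tending to one. ∎
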